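\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{float}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\abar}{\overline{\alpha}}
\newcommand{\Tbar}{\overline{\Theta}}
\DeclareMathOperator{\vol}{vol}

\title{Lower bounds for the Shannon capacity from abelian covers,\\ and Bohman's limit beyond cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{sloppypar}
Suppose that a graph $G$ maps to the torus $\R^r/\Z^r$ so that its edges have length at most $1/L$, where $L\geq3$ and $r\leq L^{1/10}$. We prove that the Shannon capacity of $G$ is at least $1-O\bigl(r\log\log L/(L\log L)\bigr)$ times the independence number per sheet of the covers of $G$ induced by this map. For the independence number of $G$ the relative loss can be $1/L$. As a consequence, Bohman's limit theorem for odd cycles extends to every $\Z^r$-periodic graph whose capacity per period $\Tbar$ is attained in some finite strong power: its quotient by $n\Z^r$ has capacity $\Tbar n^r-o(n^{r-1})$. This includes all perfect periodic graphs, and all additive noise channels whose noise set is a finite translational tile. Without any hypothesis on attainment, the circulant graph on $n$ vertices with a fixed connection set has capacity at least $\abar n-O(1/\log n)$, where $\abar$ is the independence ratio of the corresponding distance graph on~$\Z$.
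\end{sloppypar}
\end{abstract}

\section{Introduction}

Write $\alpha(G)$ for the independence number of a graph $G$ and $\boxtimes$ for the strong product. The \emph{Shannon capacity} $\Theta(G)=\sup_{d\geq1}\alpha(G^{\boxtimes d})^{1/d}$ measures how fast one can communicate without error over a channel with confusability graph~$G$~\cite{shannon}. Lov\'asz's upper bound $\vartheta(G)$ determines it for the pentagon~\cite{lovasz}, but it is not known for any longer odd cycle. The recent lower bounds of Itty, Rosin, Carstensen and Reichman~\cite{itty}, of Gao (see~\cite[Section~2]{bpz26}), of Buys, Polak and Zuiddam~\cite{bpz26} and of Tandon~\cite{tandon} come from products that recover a little of the space which each factor wastes on its own.

For long cycles nearly all of this space can be recovered. For odd $n$ we have $\alpha(C_n)=n/2-1/2$, because the best pattern on the infinite path does not close up after $n$ steps. Building on work of Baumert et al.~\cite{baumert}, Bohman~\cite{bohman1,bohman2} proved that nevertheless $\Theta(C_n)=n/2-o(1)$. Buys, Polak and Zuiddam~\cite{bpz25} extended this limit theorem to fraction graphs, which describe packings of arcs on a circle. Both results rest on explicit packings of cubes in a torus.

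We show that the phenomenon does not depend on the local structure of the graph. Let $G$ be any graph that maps to a torus of fixed dimension with edges of length at most $1/L$. A cover of $G$ may have a larger independence number per sheet than $G$ has. Cutting the torus open transfers such an independent set to $G$ at a relative cost of order $1/L$. Theorem~\ref{thm:main} says that for the Shannon capacity the cost is $o(1/L)$, uniformly in $G$ and in the cover. No symmetry of $G$ is needed. Theorem~\ref{thm:periodic} deduces Bohman's limit for every periodic graph, of any rank, whose capacity per period is attained in a finite power. The optimal pattern need not be periodic.

The proof has two steps. A rounding argument reduces all graphs $G$ to one family of Cayley graphs. We then construct large independent sets in powers of these Cayley graphs. In rank one they are fraction graphs, and the construction is essentially the checksum code of~\cite{baumert}, in the general form given in~\cite[Theorem~1.7]{bpz25}. In higher rank the checksums of different directions interfere with each other. We control this by arranging them along lines whose slopes are in convex position, a device borrowed from Behrend~\cite{behrend} and from Ruzsa and Szemer\'edi~\cite{rs}.

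\section{Windings and the product theorem}

Graphs are simple. They may be infinite, but all independence numbers that occur are assumed to be finite. Logarithms are natural.

A \emph{winding} of $G$ of \emph{rank} $r\geq1$ and \emph{length} $L\geq3$ is a map $\phi:V(G)\to\R^r/\Z^r$ such that, whenever $u$ and $v$ are equal or adjacent, $\phi(v)-\phi(u)$ has a representative $\delta(u,v)\in[-1/L,1/L]^r$. This representative is unique. For an integer $P\geq1$, the \emph{cover} $G^{(P)}$ has vertex set
\[
 \{(v,y)\ :\ v\in V(G),\ y\in\R^r/P\Z^r,\ y\equiv\phi(v)\bmod\Z^r\},
\]
and $(u,x)$ is adjacent to $(v,y)$ if $u$ is adjacent to $v$ and $y-x\equiv\delta(u,v)\bmod P\Z^r$. It has $P^r$ sheets, and $G^{(1)}=G$. Put
\[
 \alpha_P(G)=\alpha(G^{(P)})/P^r,\qquad \alpha_\infty(G)=\sup_{P\geq1}\alpha_P(G).
\]
These numbers depend on the winding, which will always be clear from the context.

\begin{theorem}\label{thm:main}
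There is an absolute constant $C$ with the following property. Let $G$ have a winding of rank $r$ and length $L$, where $r\leq L^{1/10}$. Then, for every $P\geq2$,
\begin{equation}\label{eq:mainP}
 \Theta(G)\geq\Bigl(1-C\,\frac{r\log P}{L\log L}\Bigr)\,\alpha_P(G).
\end{equation}
Moreover,
\begin{equation}\label{eq:maininf}
 \Theta(G)\geq\Bigl(1-C\,\frac{r\log\log L}{L\log L}\Bigr)\,\alpha_\infty(G).
\end{equation}
\end{theorem}

We first record what cutting gives.

\begin{lemma}\label{lem:cut}
If $G$ has a winding of rank $r$ and length $L$, then $\alpha_P(G)\geq\bigl(1-\frac1{PL}\bigr)^r\alpha_\infty(G)$ for every $P\geq1$.
\end{lemma}

\begin{proof}
Let $J$ be independent in some cover $G^{(P')}$. For $b\in\R^r$, let $J_b$ be the set of pairs $(v,y)$ with $y\in b+[0,P-1/L)^r$ whose reduction modulo $P'\Z^r$ lies in $J$. The average of $|J_b|$ over $b$ is $|J|(P-1/L)^r/(P')^r$. Reduction modulo $P\Z^r$ maps $J_b$ injectively into $G^{(P)}$. Suppose that the images of $(u,x)$ and $(v,y)$ are adjacent. Then $y-x-\delta(u,v)$ lies in $P\Z^r$ and has all coordinates in $(-P,P)$, so it is zero. This gives two adjacent elements of $J$, a contradiction. Hence $\alpha(G^{(P)})\geq|J_b|$ for every $b$.
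\end{proof}

For $P=1$ this gives $\alpha(G)\geq(1-r/L)\alpha_\infty(G)$. Equality holds for an odd cycle $C_n$ with the winding $v\mapsto v/n$. So Theorem~\ref{thm:main} fails if $\Theta$ is replaced by $\alpha$.

For integers $Q>P\geq2$, let $B=B(Q,P,r)$ be the graph on $\Z_Q^r$ in which two vertices are adjacent if their difference is congruent modulo $Q$ to an element of
\[
 \mathcal E=\{-P,\dots,P\}^r\setminus P\Z^r.
\]
For $r=1$ this is the fraction graph $E_{Q/P}$. In particular, $B(Q,2,1)=C_Q$.

\begin{lemma}\label{lem:transfer}
Let $G$ have a winding of rank $r$ and length $L$. Let $2\leq P<Q\leq L$ with $\gcd(P,Q)=1$, and let $B=B(Q,P,r)$. Then, for every $d\geq1$,
\[
 \alpha(G^{\boxtimes d})\geq\alpha(G^{(P)})^d\,\frac{\alpha(B^{\boxtimes d})}{Q^{rd}}.
\]
\end{lemma}

\begin{proof}
Let $J$ be a maximum independent set of $G^{(P)}$. Define $h:J\to\Z_Q^r$ by
\[
 h(v,y)=P\lfloor Qy/P\rfloor\bmod Q,
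\]
where the floor is taken in each coordinate. This does not depend on the representative of $y$ modulo $P\Z^r$.

Let $(u,x)$ and $(v,y)$ be distinct elements of $J$ such that $u$ and $v$ are equal or adjacent. We claim that $h(u,x)$ and $h(v,y)$ are adjacent in $B$. Choose real representatives and write $y-x=\delta(u,v)+k$ with $k\in\Z^r$. The two elements are neither equal nor adjacent in $G^{(P)}$, so $k\notin P\Z^r$. Consider the integer vector
\[
 e=P\lfloor Qy/P\rfloor-P\lfloor Qx/P\rfloor-Qk
  =Q\,\delta(u,v)-P\{Qy/P\}+P\{Qx/P\},
\]
where braces denote fractional parts. The first expression shows that $e\equiv h(v,y)-h(u,x)$ modulo $Q$, and that $e\equiv-Qk\not\equiv0$ modulo $P$. The second shows that $|e_j|<Q/L+P\leq P+1$ for all $j$. Thus $e\in\mathcal E$, which proves the claim.

Now let $I$ be a maximum independent set of $B^{\boxtimes d}$. Apply $h$ to each entry of a word in $J^d$. By averaging, some translate of $I$ has at least $|J|^d|I|/Q^{rd}$ preimages. If two distinct preimages had equal or adjacent projections to $G^{\boxtimes d}$, then by the claim their images in $B^{\boxtimes d}$ would be adjacent. So the projections are distinct and form an independent set.
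\end{proof}

The averaging step is the one in the no-homomorphism lemma of Albertson and Collins~\cite{ac}; see~\cite{agt} for related comparisons of Shannon capacities. We come to the product theorem.

\begin{theorem}\label{thm:product}
Let $P\geq2$ and $K,m,r\geq1$ be integers. Put $Q=KP^m+1$, $d=m^3r^3$ and $N=m^2r^4$. Then $B=B(Q,P,r)$ satisfies
\[
 \alpha(B^{\boxtimes d})\geq\Bigl(\frac QP\Bigr)^{rd}\Bigl(1-\frac1Q\Bigr)^N\Bigl(1-\frac{2N^2}{K^2}\Bigr).
\]
\end{theorem}

\begin{proof}
\emph{The array.} Let $\Gamma=\Z_{mr}\times\Z_{mr^2}$, and let $a_j=(j,j^2)\in\Gamma$ for $1\leq j\leq r$. For $1\leq s<m$ we have
\begin{equation}\label{eq:convex}
 a_{j_1}+\dots+a_{j_s}=s\,a_j\quad\Longrightarrow\quad j_1=\dots=j_s=j.
\end{equation}
Indeed, the coordinates on both sides are smaller than the moduli. Hence $\sum_i j_i=sj$ and $\sum_i j_i^2=sj^2$ as integers, and so $\sum_i(j_i-j)^2=0$.

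Index the $d$ factors of $B^{\boxtimes d}$ by the \emph{sites} $t=(i,g)\in\{0,\dots,m-1\}\times\Gamma$, and call $i$ the \emph{layer} of~$t$. A vertex of $B^{\boxtimes d}$ is then an array $z=(z_{t,j})$ over $\Z_Q$, with one entry for each site $t$ and each direction $j\in\{1,\dots,r\}$. A \emph{line} is a pair $\ell=(g,j)$ with $g\in\Gamma$. Its direction is $j$, and its sites are $(i,g+ia_j)$ for $0\leq i<m$. There are $N$ lines. Each site $t$ lies on exactly one line of each direction $j$, which we call the line of $(t,j)$. The \emph{checksum} of $\ell=(g,j)$ is
\[
 \sigma_\ell(z)=\sum_{i=0}^{m-1}P^i\,z_{(i,\,g+ia_j),\,j}\ \in\Z_Q.
\]

\emph{The code.} Call the residues $kP^m$ with $0\leq k\leq K-1$ \emph{allowed}, and call those with $k=0$ or $k=K-1$ \emph{extreme}. Let $I$ be the set of arrays in which every checksum is allowed and at most one checksum is extreme.

Different checksums involve disjoint sets of entries, and each has a coefficient equal to $1$. So for a uniformly random array they are independent and uniform in $\Z_Q$. Since $mN=rd$, they are all allowed with probability
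\[
 (K/Q)^N=P^{-rd}(1-1/Q)^N.
\]
Given this event, the probability that at least two are extreme is at most $\binom N2(2/K)^2\leq2N^2/K^2$. Hence $I$ has the required size.

\emph{Wrapping lines.} Suppose that $z,z'\in I$ are adjacent. Then $z'-z\equiv e\pmod Q$ for a nonzero integer array $e$ such that each $e_t=(e_{t,1},\dots,e_{t,r})$ lies in $\mathcal E\cup\{0\}$. For a line $\ell=(g,j)$ put
\[
 \Delta_\ell=\sum_{i=0}^{m-1}P^i\,e_{(i,\,g+ia_j),\,j}\ \in\Z.
\]
Then $|\Delta_\ell|\leq P(P^m-1)/(P-1)<2P^m$. Write $\sigma_\ell(z)=kP^m$ and $\sigma_\ell(z')=k'P^m$ with $0\leq k,k'\leq K-1$. There is an integer $c$ with $\Delta_\ell=(k'-k)P^m+cQ$. We say that $\ell$ \emph{wraps} if $c\neq0$.

If $\ell$ does not wrap, then $P^m$ divides $\Delta_\ell$. If $c\geq1$, then $\Delta_\ell\geq(K-k)P^m+1$, which forces $k=K-1$. If $c\leq-1$, then $\Delta_\ell\leq-(k+1)P^m-1$, which forces $k=0$. So a wrapping line has an extreme checksum in $z$, and it satisfies
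\begin{equation}\label{eq:wrap}
 |\Delta_\ell|>P^m.
\end{equation}
In particular, at most one line wraps.

\emph{Descent.} Call a pair $(t,j)$ \emph{active} if $P$ does not divide $e_{t,j}$. By the definition of $\mathcal E$, every site $t$ with $e_t\neq0$ belongs to an active pair. Suppose that $(t,j)$ is active, that $t$ is in layer $i$, and that the line $\ell$ of $(t,j)$ does not wrap. Then $\ell$ has a site $t'$ in a lower layer with $e_{t'}\neq0$, since otherwise
\[
 \Delta_\ell\equiv P^ie_{t,j}\not\equiv0\pmod{P^{i+1}}.
\]
Choose an active pair $(t',j')$ and repeat. The layer decreases at each step. So a descent from any active pair ends at an active pair whose line wraps. As $e\neq0$, there is exactly one wrapping line. Call it $\ell^*$, and let $j^*$ be its direction.

We claim that no pair $(t,j)$ with $t$ on $\ell^*$ and $j\neq j^*$ is active. A descent from such a pair begins with a move in direction $j$. It ends at a site of $\ell^*$ that lies $s$ layers below $t$, for some $1\leq s<m$. Computing the displacement in $\Gamma$ along the descent and along $\ell^*$ gives $a_{j_1}+\dots+a_{j_s}=s\,a_{j^*}$ with $j_1=j$. This contradicts~\eqref{eq:convex}.

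Hence, for every site $t$ of $\ell^*$, either $e_t=0$ or $(t,j^*)$ is active. In both cases $|e_{t,j^*}|\leq P-1$. It follows that $|\Delta_{\ell^*}|\leq P^m-1$, contradicting~\eqref{eq:wrap}. Therefore $I$ is independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m=\lfloor\log L/(5\log P)\rfloor$. If $m=0$, or if $L$ is bounded by an absolute constant, then~\eqref{eq:mainP} follows for large $C$ from $\alpha(G)\geq(1-r/L)\alpha_\infty(G)$. So assume that $m\geq1$ and that $L$ is large. Then $P^m\leq L^{1/5}$ and $\log L/(10\log P)\leq m\leq\log L$.

Take $K=\lfloor(L-1)/P^m\rfloor$, and let $Q$, $d$ and $N$ be as in Theorem~\ref{thm:product}. We have $\gcd(P,Q)=1$ and
\[
 L/2\leq Q\leq L,\qquad K\geq L^{4/5}/2,\qquad N\leq L^{2/5}(\log L)^2.
\]
For large $L$ these bounds give $2N^2/K^2\leq N/Q\leq1/2$. By Lemma~\ref{lem:transfer} and Theorem~\ref{thm:product},
\[
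 \alpha(G^{\boxtimes d})\geq\alpha_P(G)^d\,(1-N/Q)^2\geq\alpha_P(G)^d\exp(-4N/Q).
\]
Since $N/d=r/m$, we obtain
\[
 \Theta(G)\geq\Bigl(1-\frac{4r}{mQ}\Bigr)\alpha_P(G)\geq\Bigl(1-80\,\frac{r\log P}{L\log L}\Bigr)\alpha_P(G).
\]
This proves~\eqref{eq:mainP}. For~\eqref{eq:maininf}, take $P=\lceil\log L\rceil\geq2$. Lemma~\ref{lem:cut} gives $\alpha_P(G)\geq\bigl(1-\frac r{L\log L}\bigr)\alpha_\infty(G)$. Combine this with~\eqref{eq:mainP} and enlarge $C$.
\end{proof}

Lemma~\ref{lem:transfer} also turns the numerical bounds for small odd cycles into bounds for other graphs.

\begin{example}\label{ex:36}
Let $A=\{0,1,4,5\}$, and let $G$ be the graph on $\Z_{36}$ in which distinct $u$ and $v$ are adjacent if $u+A$ meets $v+A$. An independent set of size $9$ would give a tiling of $\Z_{36}$ by translates of $\{0,4\}$. This is impossible because $4$ has odd order, so $\alpha(G)\leq8$. The map $v\mapsto v/36$ is a winding of length $7$. The cover $G^{(2)}$ is the analogous graph on $\Z_{72}$, where $\{0,2\}+8\Z_{72}$ is an independent set of size $18$. Taking $P=2$ and $Q=7$, and using $\Theta(C_7)\geq3.2588$ from~\cite{bpz26}, we get $\Theta(G)\geq\frac{18}7\Theta(C_7)>8.379$.
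\end{example}

\section{Bounds obtained from covers}

We now apply Theorem~\ref{thm:main} to quotients of periodic structures. Table~\ref{tab:bounds} lists families for which the resulting lower bound matches an upper bound up to $o(n^{r-1})$. The notation is introduced below.

\begin{table}[H]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
family & upper bound & gap by cutting & gap proved here\\
\midrule
perfect periodic graph, rank $1$ & $\abar n$ & $O(1)$ & $O(1/\log n)$\\
tile $A$ of $\Z$ & $n/|A|$ & $O(1)$ & $O(1/\log n)$\\
$A$ tiles $\Z^r$ periodically & $n^r/|A|$ & $O(n^{r-1})$ & $O(n^{r-1}/\log n)$\\
any tile $A$ of $\Z^r$ & $n^r/|A|$ & $O(n^{r-1})$ & $O(n^{r-1}\varepsilon(n))$\\
perfect periodic graph, rank $r$ & $\abar n^r$ & $O(n^{r-1})$ & $O(n^{r-1}\varepsilon(n))$\\
periodic graph with $\Tbar$ attained & $\Tbar n^r$ & $O(n^{r-1})$ & $O(n^{r-1}\varepsilon(n))$\\
\bottomrule
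\end{tabular}
\caption{Upper bounds on the Shannon capacity of the quotient by $n\Z^r$, and their distance from the lower bounds given by Lemma~\ref{lem:cut} and by Theorem~\ref{thm:main}. Here $\varepsilon(n)=\log\log n/\log n$. The implied constants depend on the periodic graph or the tile.}
\label{tab:bounds}
\end{table}

\subsection*{Periodic graphs}

A \emph{periodic graph} of rank $r$ is a locally finite graph $X$ on $F\times\Z^r$, with $F$ finite, that is invariant under translation by $\Z^r$. Fix an integer $R\geq1$ such that $\|z-z'\|_\infty\leq R$ whenever $(f,z)$ is adjacent to $(f',z')$. For $n\geq3R$, let $X_n$ be the quotient of $X$ by $n\Z^r$. Its independent sets correspond to the $n\Z^r$-invariant independent sets of $X$. The power $X^{\boxtimes k}$ is a periodic graph of rank $kr$, with the same $R$, and its quotients are the graphs $X_n^{\boxtimes k}$. The independence number and the capacity \emph{per period} are
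\[
 \abar(X)=\sup_{n\geq3R}\frac{\alpha(X_n)}{n^r},\qquad
 \Tbar(X)=\sup_{k\geq1}\abar(X^{\boxtimes k})^{1/k}.
\]
We say that $\Tbar(X)$ is \emph{attained} if the second supremum is a maximum. This does not require the supremum defining $\abar(X^{\boxtimes k})$ to be a maximum.

The map $(f,z)\mapsto z/n$ is a winding of $X_n$ of rank $r$ and length $n/R$, with covers $X_n^{(P)}\cong X_{nP}$. For $P\geq3R$, independent sets lift from $X_P$ to $X_{nP}$, so
\begin{equation}\label{eq:lift}
 n^r\,\frac{\alpha(X_P)}{P^r}\leq\alpha_P(X_n)\leq n^r\,\abar(X).
\end{equation}
The upper bound holds for all $P$, and therefore $\alpha_\infty(X_n)=n^r\abar(X)$. Applying this and Lemma~\ref{lem:cut} to all powers of $X$ gives
\begin{equation}\label{eq:sandwich}
 (n-R)^r\,\Tbar(X)\leq\Theta(X_n)\leq n^r\,\Tbar(X).
\end{equation}
The two sides differ by a term of order $n^{r-1}$. The next theorem reduces the gap to $o(n^{r-1})$ when $\Tbar(X)$ is attained.

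\begin{theorem}\label{thm:periodic}
Let $X$ be a periodic graph of rank $r$, let $k\geq1$, and put $\rho=\abar(X^{\boxtimes k})^{1/k}$. Then
\[
 \Theta(X_n)\geq\rho\,n^r-O\Bigl(n^{r-1}\,\frac{\log\log n}{\log n}\Bigr),
\]
with an implied constant depending on $X$ and $k$. The factor $\log\log n$ can be omitted if the supremum defining $\abar(X^{\boxtimes k})$ is a maximum, which is always so when $r=k=1$. In particular, if $\Tbar(X)$ is attained, then
\[
 \Theta(X_n)=\Tbar(X)\,n^r-o(n^{r-1}).
\]
\end{theorem}

\begin{proof}
The graph $G=X_n^{\boxtimes k}$ has a winding of rank $kr$ and length $L=n/R$, and $kr\leq L^{1/10}$ for large $n$. We have $\alpha_\infty(G)=(\rho n^r)^k$ and $\Theta(G)=\Theta(X_n)^k$. So the first bound follows from~\eqref{eq:maininf} on taking $k$th roots. If $\alpha(X_P^{\boxtimes k})=(\rho P^r)^k$ for some fixed $P\geq3R$, then $\alpha_P(G)=(\rho n^r)^k$ by~\eqref{eq:lift} applied to $X^{\boxtimes k}$, and we use~\eqref{eq:mainP} instead.

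Now let $r=k=1$. Form a finite directed graph whose vertices are the independent subsets of $F\times\{0,\dots,R-1\}$, weighted by their sizes. Draw an arc from $U$ to $U'$ if the union of $U$ and the translate of $U'$ by $R$ is independent. Periodic independent sets of $X$ correspond to closed walks. Every closed walk decomposes into directed cycles, of which there are finitely many. A cycle of largest mean weight therefore gives a periodic independent set that achieves $\abar(X)$.

The last assertion follows from the first bound and~\eqref{eq:sandwich}.
\end{proof}

In rank one we obtain a criterion that needs no hypothesis on $X$.

\begin{corollary}\label{cor:equal}
Let $X$ be a periodic graph of rank one. For all sufficiently large $n$, we have $\Theta(X_n)=\alpha(X_n)$ if and only if $\alpha(X_n)=n\Tbar(X)$.
\end{corollary}

\begin{proof}
Sufficiency follows from~\eqref{eq:sandwich}. If $\Tbar(X)>\abar(X)$, then~\eqref{eq:sandwich} gives $\Theta(X_n)>n\abar(X)\geq\alpha(X_n)$ for large $n$, so neither equality holds. Otherwise $\Tbar(X)=\abar(X)=\alpha(X_P)/P$ for a fixed $P$. Then $n\Tbar(X)-\alpha(X_n)$ is a nonnegative integer multiple of $1/P$. If $\Theta(X_n)=\alpha(X_n)$, this number is $O(1/\log n)$ by Theorem~\ref{thm:periodic}, so it is zero for large $n$.
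\end{proof}

When $X$ is the infinite path, the last assertion of Theorem~\ref{thm:periodic} is Bohman's theorem~\cite{bohman1,bohman2}.

\subsection*{Perfect periodic graphs}

Call a periodic graph \emph{perfect} if all its finite induced subgraphs are perfect. Its quotients need not be perfect, as the odd cycles show.

\begin{corollary}\label{cor:perfect}
If $X$ is a perfect periodic graph of rank $r$, then $\Tbar(X)=\abar(X)$, and hence $\Theta(X_n)=\abar(X)\,n^r-o(n^{r-1})$.
\end{corollary}

\begin{proof}
Let $H_n$ be the subgraph of $X$ induced on $F\times\{0,\dots,n-1\}^r$. It is a spanning subgraph of $X_n$ and an induced subgraph of $X_{n+R}$. Being perfect, it is covered by $\alpha(H_n)$ cliques, so
\[
 \Theta(X_n)\leq\Theta(H_n)=\alpha(H_n)\leq(n+R)^r\abar(X).
\]
Together with~\eqref{eq:sandwich} this gives $\Tbar(X)=\abar(X)$. Now apply Theorem~\ref{thm:periodic} with $k=1$.
\end{proof}

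The same proof works whenever some upper bound on the capacity, such as $\vartheta$~\cite{lovasz}, gives $\Theta(H_n)\leq(\abar(X)+o(1))n^r$.

\subsection*{Circulant graphs}

Let $S$ be a finite nonempty set of positive integers. The distance graph of $S$ is the periodic graph on $\Z$ in which $u$ and $v$ are adjacent if $|u-v|\in S$. Its quotients are the circulant graphs $C_n(S)$. Write $\abar(S)$ for its independence number per period, usually called its independence ratio. Theorem~\ref{thm:periodic} with $r=k=1$ gives the following.

\begin{corollary}\label{cor:circulant}
For every fixed $S$ we have $\Theta(C_n(S))\geq\abar(S)\,n-O(1/\log n)$.
\end{corollary}

The fact that $\abar(S)$ is achieved by a periodic set is known, and so is the argument with closed walks used above; see Carraher et al.~\cite{carraher}. For $S=\{1,\dots,q-1\}$, the limit $n/q-\Theta(C_n(S))\to0$ is contained in~\cite{bpz25}.

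\subsection*{Tiles}

Let $A\subseteq\Z^r$ be finite. Consider the channel on $\Z_n^r$ that adds an unknown element of $A$ to its input. In its confusability graph $G_n(A)$, distinct $u$ and $v$ are adjacent if $u+A$ meets $v+A$.

\begin{corollary}\label{cor:tile}
If translates of the finite set $A$ tile $\Z^r$, then
\[
 \Theta(G_n(A))=\frac{n^r}{|A|}-O\Bigl(n^{r-1}\,\frac{\log\log n}{\log n}\Bigr).
\]
The factor $\log\log n$ can be omitted if $r=1$, or if some tiling is invariant under a subgroup of finite index.
\end{corollary}

\begin{proof}
We have $G_n(A)=X_n$, where $X$ is the analogous graph on $\Z^r$. An independent set in $X_n^{\boxtimes d}$ gives disjoint translates of $A^d$ in $\Z_n^{rd}$, so $\Theta(X_n)\leq n^r/|A|$. Let $T$ be the set of translation vectors of a tiling. Then $T\cap[0,n-R)^r$ is independent in $X_n$ and has $(1-o(1))n^r/|A|$ elements. Hence $\Tbar(X)=\abar(X)=1/|A|$. If $T$ is invariant under $P\Z^r$ with $P\geq3R$, then $\alpha(X_P)=P^r/|A|$. Apply Theorem~\ref{thm:periodic} with $k=1$.
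\end{proof}

For the tile of Example~\ref{ex:36} we get $\Theta(C_n(\{1,3,4,5\}))=n/4-O(1/\log n)$. For $n\equiv4\pmod8$ the independence number is at most $n/4-1$, by the argument given there.

There is also a continuous version. Let $A\subseteq\R^r$ be bounded and measurable, of positive volume. For large real $\lambda$, let $G_\lambda$ be the graph on $\R^r/\lambda\Z^r$ in which distinct $u$ and $v$ are adjacent if $u+A$ and $v+A$ overlap in positive volume. Flat tori of any other fixed shape reduce to this case by a linear change of coordinates.

\begin{corollary}\label{cor:continuous}
If translates of $A$ tile $\R^r$ up to sets of measure zero, then
\[
 \Theta(G_\lambda)=\frac{\lambda^r}{\vol A}-O\Bigl(\lambda^{r-1}\,\frac{\log\log\lambda}{\log\lambda}\Bigr).
\]
\end{corollary}

\begin{proof}
Comparing volumes gives $\Theta(G_\lambda)\leq\lambda^r/\vol A$. Let $R$ be the diameter of $A$ in the maximum norm. The map $v\mapsto v/\lambda$ is a winding of length $\lambda/R$, with covers $G_\lambda^{(P)}\cong G_{P\lambda}$. The translation vectors of a tiling that lie in $[0,P\lambda-R)^r$ are independent in $G_{P\lambda}$, and there are at least $(P\lambda-O(1))^r/\vol A$ of them. Letting $P\to\infty$ gives $\alpha_\infty(G_\lambda)=\lambda^r/\vol A$. Apply~\eqref{eq:maininf}.
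\end{proof}

For $A=[0,1)$ the graphs $G_\lambda$ are circle graphs, and $\lambda-\Theta(G_\lambda)\to0$ is due to Buys, Polak and Zuiddam~\cite[Theorem~1.6]{bpz25}. Their independent sets are moreover subgroups, which ours need not be. Greenfeld and Tao~\cite{gt} constructed sets in high dimension that tile by translations but admit no periodic tiling. Corollaries~\ref{cor:tile} and~\ref{cor:continuous} apply to these sets as well.

\section{Limitations}

The results above do not improve the best lower bound for any fixed small odd cycle, and they have not been formalised in a proof assistant. Two questions remain open.

First, we do not know the optimal error in Theorem~\ref{thm:main}. For odd $n$, Lov\'asz's bound is $\Theta(C_n)\leq\frac n2\bigl(1-\tan^2\frac\pi{2n}\bigr)$. So for $r=1$ and $P=2$, the order of the worst relative loss lies between $1/L^2$ and $1/(L\log L)$.

Second, we do not know whether $\Theta(X_n)=\Tbar(X)\,n^r-o(n^{r-1})$ holds when $\Tbar(X)$ is not attained. In that case one may need powers $X^{\boxtimes k}$ with $k$ much larger than $n$, which the condition $r\leq L^{1/10}$ of Theorem~\ref{thm:main} excludes.

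\begin{thebibliography}{99}

\bibitem{ac}
M.~O. Albertson and K.~L. Collins.
Homomorphisms of 3-chromatic graphs.
\emph{Discrete Math.} 54 (1985), 127--132.

\bibitem{agt}
S.~Alipour, A.~Gohari and M.~Taziki.
On the ratio of Shannon numbers of graphs.
arXiv:2307.06155, 2023.

\bibitem{baumert}
L.~D. Baumert, R.~J. McEliece, E.~Rodemich, H.~C. Rumsey, R.~Stanley and H.~Taylor.
A combinatorial packing problem.
In \emph{Computers in Algebra and Number Theory}, SIAM--AMS Proc.~4 (1971), 97--108.

\bibitem{behrend}
F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical progression.
\emph{Proc. Natl. Acad. Sci. USA} 32 (1946), 331--332.

\bibitem{bohman1}
T.~Bohman.
A limit theorem for the Shannon capacities of odd cycles~I.
\emph{Proc. Amer. Math. Soc.} 131 (2003), 3559--3569.

\bibitem{bohman2}
T.~Bohman.
A limit theorem for the Shannon capacities of odd cycles~II.
\emph{Proc. Amer. Math. Soc.} 133 (2005), 537--543.

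\bibitem{bpz25}
P.~Buys, S.~Polak and J.~Zuiddam.
A group-theoretic approach to Shannon capacity of graphs and a limit theorem from lattice packings.
arXiv:2506.14654, 2025.

\bibitem{bpz26}
P.~Buys, S.~Polak and J.~Zuiddam.
Lean-verified lower bounds for the Shannon capacity of odd cycles.
arXiv:2607.29681, 2026.

\bibitem{carraher}
J.~M. Carraher, D.~Galvin, S.~G. Hartke, A.~J. Radcliffe and D.~Stolee.
On the independence ratio of distance graphs.
\emph{Discrete Math.} 339 (2016), 3058--3072.

\bibitem{gt}
R.~Greenfeld and T.~Tao.
A counterexample to the periodic tiling conjecture.
\emph{Ann. of Math.} 200 (2024), 301--363.

\bibitem{itty}
N.~Itty, C.~D. Rosin, C.~Carstensen and D.~Reichman.
Improved lower bounds for the Shannon capacity of odd cycles.
arXiv:2607.21517, 2026.

\bibitem{lovasz}
L.~Lov\'asz.
On the Shannon capacity of a graph.
\emph{IEEE Trans. Inform. Theory} 25 (1979), 1--7.

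\bibitem{rs}
I.~Z. Ruzsa and E.~Szemer\'edi.
Triple systems with no six points carrying three triangles.
In \emph{Combinatorics (Keszthely, 1976)}, Colloq. Math. Soc. J\'anos Bolyai 18 (1978), 939--945.

\bibitem{shannon}
C.~E. Shannon.
The zero error capacity of a noisy channel.
\emph{IRE Trans. Inform. Theory} 2 (1956), 8--19.

\bibitem{tandon}
R.~Tandon.
Strengthening recursive constructions for zero-error Shannon capacity.
arXiv:2608.30273, 2026.

\end{thebibliography}

\end{document}
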